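# A Regret Lower Bound for Every Feature Sequence and Every Continuous Link

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimax log-loss regret of binary regression with unrestricted weights and features known in advance. Shamir and Szpankowski proposed to bound it from below by the regret of a categorical model, in which the rounds form $d$ classes with separate label probabilities. Their classes, defined by the number of active features, do not give a valid bound for every feature sequence. We find class sizes that do. To any $T$ nonzero real vectors of rank $d$ we attach a profile $T_1\ge\dots\ge T_d\ge1$ that records how many of the vectors fit in a subspace. For every continuous link with limits 0 and 1, the regret is at least $\frac12\sum_j\log(\pi T_j/2)-C\sum_jT_j^{-1/23}$, where $C$ is absolute. Thus, for an integer profile with $T_d\to\infty$, categorical features minimize the regret up to $o(d)$, however fast $d$ grows. The proof rests on a version of Rissanen's lower bound that applies to arbitrary classes of product distributions and keeps the sharp constant. We remove the error term for separated designs, find the largest possible regret exactly for monotone links, and give a bound with a weaker constant for non-binary labels.**

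## I. Introduction

In online logistic regression a learner sees a feature vector in each of $T$ rounds and assigns a probability to its label. Its *regret* is its logarithmic loss minus that of the best weight vector in hindsight. Lower bounds on the regret are usually proved for specially constructed features. They do not say what the learner must pay on the features it actually receives.

Shamir and Szpankowski [21] proposed a bound that does. They group binary feature vectors by their *degree*, the number of active features, and give each degree its own label probability. With class sizes $T_1,\dots,T_d$, this model has minimax regret close to

$$\frac12\log(T_1\cdots T_d)+\frac d2\log\frac\pi2. \tag{1}$$

Theorem 1 of [21] states that the regret of this model is a lower bound for that of logistic regression on the same features. The comparison is valid after maximizing over the features, since unit vectors reproduce the categorical model. For a given feature sequence it can fail (Example 1 below).

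In this paper we show that (1) is nevertheless a lower bound for every feature sequence, up to a lower order term, once the $T_j$ are read from the linear dependencies among the features (Theorem 1). The link may be non-smooth, non-monotone, and different in every round. We deduce this from Theorem 2, which bounds the regret of an arbitrary class by the volume of a projection of that class. Theorem 3 gives a condition under which the comparison holds without error. Theorem 4 finds the opposite extreme exactly, and Theorem 5 treats non-binary labels.

We first recall the information-theoretic background. For a regular model of fixed dimension, the minimax regret and redundancy are asymptotically determined by the Fisher volume [19], [5]. Dowty [6] proved that the logistic Fisher volume of a design in general position is at least $\pi^d\binom Td^{1/2}$. Classical theory turns such a volume into a regret when a fixed smooth model is replicated many times. It gives no error bound that is uniform in the design, the link and the dimension. For Gaussian labels, Mourtada [15] obtained a non-asymptotic theory in terms of intrinsic volumes. In that setting a bound by the volume of a projection follows from rotation invariance, which binary labels lack.

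In the machine learning literature, Shamir [20] proved lower bounds for worst case features under norm constraints. Precise expansions are known for categorical features in fixed dimension [14]. Large weights are studied in [8], and in [7] for uniformly distributed features with logistic-like or probit links. For arbitrary designs, Qian, Rakhlin and Zhivotovskiy [18] proved an $O(d\log T)$ upper bound. Chardon, Pathak and Zhivotovskiy [4] sharpened it to $\log\sum_{k\le d}\binom Tk$ and showed that this order is right in the worst case. We are not aware of an earlier lower bound with the constant in (1) that holds uniformly over designs and links.

Section II fixes notation, Section III states the results, and Section IV contains the proofs.

## II. Problem Formulation and Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants that may change from line to line. We write $D$, $I$, $H$ and $h$ for divergence, mutual information, entropy and differential entropy.

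For $\mathbf p\in[0,1]^T$, let $P_{\mathbf p}$ be the law of independent labels $Y_t\in\{0,1\}$ with means $p_t$. A nonempty class $\mathcal H\subseteq[0,1]^T$ has *maximal minimax regret*

$$r^*=\min_Q\max_{y^T}\log\frac{\sup_{\mathbf p\in\mathcal H}P_{\mathbf p}(y^T)}{Q(y^T)}=\log\sum_{y^T}\sup_{\mathbf p\in\mathcal H}P_{\mathbf p}(y^T), \tag{2}$$

where the last sum is the Shtarkov sum [22]. Its *average minimax redundancy* is

$$\bar R=\min_Q\sup_{\mathbf p\in\mathcal H}D(P_{\mathbf p}\|Q)\le r^*.$$

We have $\bar R\ge I(\mathbf p;Y^T)$ for every prior on $\mathcal H$. By the redundancy-capacity theorem [12], $\bar R$ is the supremum of this quantity over finitely supported priors.

A *link* is a continuous function $F:\mathbb R\to[0,1]$ with $F(-\infty)=0$ and $F(\infty)=1$. Features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$ and links $F_1,\dots,F_T$ define the class

$$p_t=F_t(\langle\mathbf x_t,\mathbf w\rangle),\qquad\mathbf w\in\mathbb R^d. \tag{3}$$

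We denote its regret and redundancy by $r^*(\mathbf x^T)$ and $\bar R(\mathbf x^T)$. We assume that the $\mathbf x_t$ are nonzero and span $\mathbb R^d$. Otherwise one deletes the zero vectors and replaces $d$ by the rank.

The *categorical design* repeats the $j$th unit vector $T_j$ times. Its regret is $\sum_j\log S_{T_j}$, where (see [21])

$$S_n=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}=\sqrt{\frac{\pi n}2}\,\big(1+O(n^{-1/2})\big). \tag{4}$$

For a general design, let $N(j)$ be the largest number of rounds whose features lie in one $j$-dimensional subspace. Let $\hat N$ be the least concave majorant of $N$ on $\{0,\dots,d\}$. The *profile* of $\mathbf x^T$ is

$$T_j=\hat N(j)-\hat N(j-1),\qquad j=1,\dots,d.$$

Then $T_1\ge\dots\ge T_d\ge1$ and $\sum_jT_j=T$. The profile of a categorical design is its list of class sizes.

We call a design *balanced* if $N(j)\le jT/d$ for all $j$, that is, if every $T_j$ equals $T/d$. Designs in general position are balanced, and so are designs that can be split into bases.

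## III. Main Results

### A. Lower Bound for Every Feature Sequence

We begin by showing why degrees cannot serve as classes.

**Example 1.** Split seven coordinates into blocks of sizes 1, 2 and 4. The indicators of the seven nonempty unions of blocks have degrees $1,\dots,7$ and rank 3. Repeat each of them $n$ times. The degree model has regret $\frac72\log n+O(1)$ by (4). Logistic regression has regret at most $3\log n+O(1)$, by [4] or by Theorem 4 below.

The profile gives a valid bound.

**Theorem 1.** *There is an absolute constant $C$ such that for all $T\ge d\ge1$, every design with profile $(T_1,\dots,T_d)$, and all links $F_1,\dots,F_T$,*

$$r^*(\mathbf x^T)\ge\frac12\sum_{j=1}^d\log\frac{\pi T_j}2-C\sum_{j=1}^dT_j^{-1/23}, \tag{5}$$

$$\bar R(\mathbf x^T)\ge\frac12\sum_{j=1}^d\log\frac{\pi T_j}{2e}-C\sum_{j=1}^dT_j^{-1/23}. \tag{6}$$

For an integer profile with $T_d\to\infty$, the categorical design attains (5) up to $o(d)$, by (4). It also attains (6) up to $o(d)$, by [24]. Hence neither $\pi/2$ nor $\pi/(2e)$ can be increased. We have not optimized the exponent $1/23$.

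**Corollary 1.** *For every balanced design, all links and every algorithm, some label sequence forces regret at least*

$$\frac d2\log\frac Td+\frac d2\log\frac\pi2-Cd\Big(\frac dT\Big)^{1/23}.$$

The first two terms are those obtained in [21] for the worst feature sequence. Here they hold for each balanced sequence, and the error is $o(d)$ throughout the range $d=o(T)$.

### B. Lower Bound for Arbitrary Classes

Let $T\ge d$ and $\varepsilon=(d/T)^{1/23}$. Take vectors $\mathbf u_1,\dots,\mathbf u_T\in\mathbb R^d$ with

$$\sum_t\mathbf u_t\mathbf u_t^\top=I_d,\qquad|\mathbf u_t|^2\le2d/T. \tag{7}$$

They describe an orthogonal projection of $\mathbb R^T$ on which no single round has much influence. Take also a differentiable $\psi:[0,1]\to\mathbb R$ with

$$s(1-s)\psi'(s)^2\le1,\qquad|\psi'(s)|\le\varepsilon^{-1},\qquad|\psi'(s)-\psi'(s')|\le\varepsilon^{-3}|s-s'|. \tag{8}$$

The main example is

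$$\psi'(s)=\big(s(1-s)+\varepsilon^2\big)^{-1/2},\qquad\psi(1)-\psi(0)=\pi-2\arctan2\varepsilon. \tag{9}$$

This is the variance-stabilizing arcsine transformation (see, e.g., [11]), smoothed at the endpoints. Put $\Psi(\mathbf p)=\sum_t\psi(p_t)\mathbf u_t$.

**Theorem 2.** *Assume (7) and (8). Let $\mathcal H\subseteq[0,1]^T$ be any nonempty class, and let $V$ be the Lebesgue outer measure of $\Psi(\mathcal H)\subseteq\mathbb R^d$. Then*

$$r^*\ge\log V-\frac d2\log2\pi-C\varepsilon d,\qquad\bar R\ge\log V-\frac d2\log(2\pi e)-C\varepsilon d.$$

These are the formulas of Rissanen [19] and of Clarke and Barron [5], with the Fisher volume replaced by a projected volume. The class need not be smooth, identifiable or parametric.

### C. Exact Results

The error term in (5) disappears when the rounds split into well separated groups.

**Theorem 3.** *Partition the rounds into nonempty groups $G_1,\dots,G_d$. Suppose that, after changing the signs of some features, $\det(\mathbf x_{t_1},\dots,\mathbf x_{t_d})>0$ whenever $t_j\in G_j$ for all $j$. Then, for all links,*

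$$r^*(\mathbf x^T)\ge\sum_j\log S_{|G_j|}.$$

In particular, Theorem 1 of [21] holds as stated whenever the degree classes satisfy this condition.

We next describe the opposite extreme. Let $\mathcal I(\mathbf x^T)$ count the sets of rounds with linearly independent features, including the empty set.

**Theorem 4.** *For every design and all nondecreasing links,*

$$\sup_{c_1,\dots,c_T>0}r^*(c_1\mathbf x_1,\dots,c_T\mathbf x_T)=\log\mathcal I(\mathbf x^T)\le\sum_j\log T_j+d.$$

*Consequently, the supremum of $r^*(\mathbf x^T)$ over all designs in $\mathbb R^d$ is exactly $\log\sum_{k\le d}\binom Tk$.*

Thus the upper bound of [4] cannot be improved for any $T$ and $d$. For monotone links, Theorems 1 and 4 place the regret between $\frac12\sum_j\log T_j$ and $\sum_j\log T_j$, up to $O(d)$. Both ends occur for every integer profile.

### D. Non-binary Labels

For $m$ labels, the softmax model gives label $\ell$ a probability proportional to $\exp\langle\mathbf x_t,\mathbf w_\ell\rangle$, with unrestricted $\mathbf w_\ell\in\mathbb R^d$. We define $r^*$ and $\bar R$ as before.

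**Theorem 5.** *For every design and every $m\ge2$, the softmax model satisfies*

$$r^*(\mathbf x^T)\ge\bar R(\mathbf x^T)\ge\frac{m-1}2\sum_{j=1}^d\log\frac{eT_j}{2\pi m}.$$

For balanced designs this has the leading term of Corollary 1 of [21], with no restriction on $m$. It loses a constant per parameter, and we do not claim that it is sharp.

## IV. Analysis

We prove Theorem 2 first and then derive Theorem 1. The remaining proofs are short.

### A. Proof of Theorem 2

We draw a point uniformly from the projected class and estimate it from the labels. For the worst case regret, we also bias the labels so that the estimation error becomes very small. The next lemma shows that this bias costs almost the same as it would for Gaussian labels. Its feedback rule is related to the self-balancing walk of Alweiss, Liu and Sawhney [1].

**Lemma 1.** *Let $0<\varepsilon\le1/2$, $\mathbf p\in[0,1]^T$ and $v_t=p_t(1-p_t)$. Let $\mathbf a_t\in\mathbb R^d$ satisfy $|\mathbf a_t|^2\le\varepsilon^8$ and $\Sigma:=\sum_tv_t\mathbf a_t\mathbf a_t^\top\preceq\varepsilon^{-1}I_d$. Put $\mathbf Z=\sum_t(Y_t-p_t)\mathbf a_t$. There is a law $Q$ of the labels such that $\mathbf E_Q|\mathbf Z|^2\le Cd$ and*

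$$D(Q\|P_{\mathbf p})+\frac12\mathbf E_Q|\mathbf Z|^2\le\frac d2\log\frac1\varepsilon+C\varepsilon d. \tag{10}$$

*Proof:* Let $\Gamma_t=I_d+\sum_{s>t}v_s\mathbf a_s\mathbf a_s^\top$ and $\mathbf M_0=0$. In round $t$, put $\theta_t=-\langle\mathbf a_t,\mathbf M_{t-1}\rangle$, and let $\bar\theta_t$ be $\theta_t$ clipped to $[-\varepsilon^2,\varepsilon^2]$. Draw $Y_t$ with conditional mean $p_t+v_t\bar\theta_t$, and set

$$\eta_t=Y_t-p_t-v_t\bar\theta_t,\qquad\mathbf M_t=\mathbf M_{t-1}+\eta_t\Gamma_t^{-1}\mathbf a_t.$$

This defines $Q$, under which $\mathbf M_t$ is a martingale. Since $\Gamma_t\mathbf M_t-\Gamma_{t-1}\mathbf M_{t-1}=(v_t\theta_t+\eta_t)\mathbf a_t$ and $\Gamma_T=I_d$,

$$\mathbf M_T=\mathbf Z+\sum_tv_t(\theta_t-\bar\theta_t)\mathbf a_t. \tag{11}$$

If $s=p_t+v_t\theta$ with $|\theta|\le\varepsilon^2$, then $s(1-s)=v_t(1+(1-p_t)\theta)(1-p_t\theta)$ lies between $(1-\varepsilon^2)v_t$ and $(1+\varepsilon^2)v_t$. Hence $\eta_t$ has conditional variance at most $(1+\varepsilon^2)v_t$. Also, by Taylor's formula and the chain rule,

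$$D(Q\|P_{\mathbf p})\le\frac1{2(1-\varepsilon^2)}\sum_tv_t\mathbf E\theta_t^2. \tag{12}$$

The Sherman–Morrison formula gives

$$\Gamma_t^{-1}-\Gamma_{t-1}^{-1}=\frac{v_t\Gamma_t^{-1}\mathbf a_t\mathbf a_t^\top\Gamma_t^{-1}}{1+v_t\mathbf a_t^\top\Gamma_t^{-1}\mathbf a_t}.$$

So the conditional covariances of the first $t$ increments of $\mathbf M$ sum to at most $\kappa(\Gamma_t^{-1}-\Gamma_0^{-1})$, where $\kappa=(1+\varepsilon^2)(1+\varepsilon^8)\le2$. Because $\sum_tv_t\mathbf a_t^\top\Gamma_0^{-1}\mathbf a_t=\operatorname{tr}(I_d-\Gamma_0^{-1})$, it follows that

$$\sum_tv_t\mathbf E\theta_t^2+\mathbf E|\mathbf M_T|^2\le\kappa\sum_tv_t\mathbf a_t^\top\Gamma_{t-1}^{-1}\mathbf a_t\le\kappa\log\det\Gamma_0\le\kappa d\log\Big(1+\frac1\varepsilon\Big). \tag{13}$$

The middle step uses $\det\Gamma_t/\det\Gamma_{t-1}=1-v_t\mathbf a_t^\top\Gamma_{t-1}^{-1}\mathbf a_t$. Together, (12) and (13) prove (10) with $\mathbf M_T$ in place of $\mathbf Z$.

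It remains to control the clipping. In any fixed unit direction, $\mathbf M$ has increments at most 1 and total conditional variance at most 2. Freedman's inequality [10] therefore bounds its fourth moment by a constant, so $\mathbf E\theta_t^4\le C|\mathbf a_t|^4$. Since $(\theta_t-\bar\theta_t)^2\le\varepsilon^{-4}\theta_t^4$, (11) gives

$$\mathbf E|\mathbf M_T-\mathbf Z|^2\le\|\Sigma\|\sum_tv_t\mathbf E(\theta_t-\bar\theta_t)^2\le C\varepsilon^{3}\operatorname{tr}\Sigma\le C\varepsilon^2d.$$

Finally, $\mathbf E|\mathbf M_T|^2\le2d$, so $\mathbf E|\mathbf Z|^2\le\mathbf E|\mathbf M_T|^2+C\varepsilon d$ by the Cauchy–Schwarz inequality. ■

We turn to the theorem. By (8), the range of $\psi$ has length at most $\pi$. By (7), $\Psi(\mathcal H)$ then has diameter at most $\pi\sqrt T$, and so $V\le(CT/d)^{d/2}$. If $\varepsilon>1/2$, the theorem follows from $r^*\ge\bar R\ge0$ by enlarging $C$. Assume from now on that $\varepsilon\le1/2$, and recall that $T=\varepsilon^{-23}d$.

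*Step 1: a finite subclass.* Partition $\mathbb R^d$ into cubes of side $\varepsilon^2$, and let $J$ of them meet $\Psi(\mathcal H)$. They lie in a ball of radius $C\sqrt T$, so $\log J\le Cd\log(1/\varepsilon)$. For each of these cubes choose a representative in $\mathcal H$ that $\Psi$ maps into it. Let $\mathbf z$ be uniform on the union of the $J$ cubes, and let $\mathbf p$ be the representative of its cube. Then

$$h(\mathbf z)\ge\log V,\qquad|\mathbf z-\Psi(\mathbf p)|^2\le\varepsilon^4d. \tag{14}$$

Given $\mathbf p$, draw the label vector $Y$ from a law $Q_{\mathbf p}$. For $\bar R$ we take $Q_{\mathbf p}=P_{\mathbf p}$. For $r^*$ we take the law from Lemma 1 with $\mathbf a_t=\varepsilon^{-1/2}\psi'(p_t)\mathbf u_t$. The lemma applies by (7) and (8), since $|\mathbf a_t|^2\le2\varepsilon^{20}$. In both cases

$$K:=\log J+\max_{\mathbf p}D(Q_{\mathbf p}\|P_{\mathbf p})\le Cd/\varepsilon.$$

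*Step 2: a preliminary estimate.* Let $\hat{\mathbf p}$ be a representative nearest to $Y$ in Euclidean distance. Suppose that a function $f$ satisfies $\mathbf E_{P_{\mathbf p}}e^{f(Y,\mathbf p,\mathbf p')}\le1$ for all representatives $\mathbf p,\mathbf p'$. The variational formula for divergence, applied to $\max_{\mathbf p'}f$, gives

$$\mathbf Ef(Y,\mathbf p,\hat{\mathbf p})\le K. \tag{15}$$

By Hoeffding's lemma we may take $f=2\langle Y-\mathbf p,\mathbf p'-\mathbf p\rangle-\frac12|\mathbf p'-\mathbf p|^2$. Put $\Delta=\hat{\mathbf p}-\mathbf p$. The choice of $\hat{\mathbf p}$ implies $|\Delta|^2\le2\langle Y-\mathbf p,\Delta\rangle$, and therefore

$$\mathbf E|\Delta|^2\le2K\le Cd/\varepsilon. \tag{16}$$

*Step 3: a corrected estimate.* Following Le Cam's one-step method (see [23]), define

$$\hat{\mathbf z}=\sum_t\big[\psi(\hat p_t)+\psi'(\hat p_t)(Y_t-\hat p_t)\big]\mathbf u_t.$$

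This is a function of $Y$. With $g_t=\psi'(\hat p_t)-\psi'(p_t)$, we have the identity

$$\hat{\mathbf z}=\Psi(\mathbf p)+\boldsymbol\xi+\boldsymbol\nu+\sum_tb_t\mathbf u_t,$$

where

$$\boldsymbol\xi=\sum_t\psi'(p_t)(Y_t-p_t)\mathbf u_t,\qquad\boldsymbol\nu=\sum_{t:\,|g_t|\le\varepsilon^2}g_t(Y_t-p_t)\mathbf u_t,$$

$$b_t=\psi(\hat p_t)-\psi(p_t)-\psi'(\hat p_t)\Delta_t+\mathbf 1\{|g_t|>\varepsilon^2\}\,g_t(Y_t-p_t).$$

To bound $\boldsymbol\nu$, replace $\hat{\mathbf p}$ by a fixed representative. Hoeffding's lemma and (7) give $\mathbf E_{P_{\mathbf p}}e^{\langle\lambda,\boldsymbol\nu\rangle}\le e^{\varepsilon^4|\lambda|^2/8}$. Averaging over a centered Gaussian $\lambda$ with covariance $2\varepsilon^{-4}I_d$ yields $\mathbf E_{P_{\mathbf p}}\exp(\varepsilon^{-4}|\boldsymbol\nu|^2)\le2^{d/2}$. By (15),

$$\mathbf E|\boldsymbol\nu|^2\le\varepsilon^4(K+d)\le C\varepsilon^3d. \tag{17}$$

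For the last term, (8) gives $|b_t|\le\frac12\varepsilon^{-3}\Delta_t^2+\varepsilon^{-2}g_t^2\le2\varepsilon^{-8}\Delta_t^2$. Hence $|b_t|\le\varepsilon^{-11}$, and $\mathbf E\sum_t|b_t|\le C\varepsilon^{-9}d$ by (16).

*Step 4: a short description of the remainder.* The vector $\sum_tb_t\mathbf u_t$ need not be small, but it can be described cheaply by Maurey's sparsification [17]. Independently given all previous variables, let $\tilde b_t=\varepsilon^{-11}\operatorname{sign}(b_t)$ with probability $\varepsilon^{11}|b_t|$, and let $\tilde b_t=0$ otherwise. Its conditional mean is $b_t$, so

$$\mathbf E\Big|\sum_t(b_t-\tilde b_t)\mathbf u_t\Big|^2\le2\varepsilon^{23}\cdot\varepsilon^{-11}\,\mathbf E\sum_t|b_t|\le C\varepsilon^3d. \tag{18}$$

The expected number of nonzero $\tilde b_t$ is at most $C\varepsilon^2d$. Entropy is at most cross-entropy. Use the product law that gives weight 1 to zero and weight $\varepsilon^{24}$ to each nonzero value. This yields

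$$H(\tilde b)\le2\varepsilon^{24}T+C\varepsilon^2d\log(1/\varepsilon)\le C\varepsilon d.$$

Put $\mathbf e=\hat{\mathbf z}-\sum_t\tilde b_t\mathbf u_t-\mathbf z$. By (14), (17) and (18),

$$\mathbf E|\mathbf e-\boldsymbol\xi|^2\le C\varepsilon^3d. \tag{19}$$

Since $\mathbf e+\mathbf z$ is a function of $(Y,\tilde b)$, we have $h(\mathbf z\mid Y,\tilde b)\le h(\mathbf e)$. Therefore

$$I(\mathbf p;Y)=I(\mathbf z;Y)\ge I(\mathbf z;Y,\tilde b)-H(\tilde b)\ge\log V-h(\mathbf e)-C\varepsilon d. \tag{20}$$

*Step 5: conclusion.* If $Q_{\mathbf p}=P_{\mathbf p}$, then $\mathbf E|\boldsymbol\xi|^2\le d$. By (19) and the Gaussian entropy bound, $h(\mathbf e)\le\frac d2\log(2\pi e)+C\varepsilon d$. With (20), this proves the bound on $\bar R$.

In the other case $\boldsymbol\xi=\sqrt\varepsilon\,\mathbf Z$, and (19) gives $\mathbf E|\mathbf e|^2\le\varepsilon\mathbf E|\mathbf Z|^2+C\varepsilon^2d$. Comparing with a Gaussian density of covariance $\varepsilon I_d$, we find

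$$h(\mathbf e)\le\frac d2\log(2\pi\varepsilon)+\frac12\mathbf E|\mathbf Z|^2+C\varepsilon d. \tag{21}$$

If $Q^*$ attains the minimum in (2), then

$$r^*\ge\mathbf E\log\frac{P_{\mathbf p}(Y)}{Q^*(Y)}\ge I(\mathbf p;Y)-\mathbf ED(Q_{\mathbf p}\|P_{\mathbf p}).$$

Insert (20), (21) and (10). The terms in $\log\varepsilon$ cancel, which leaves the bound on $r^*$. ■

### B. Proof of Theorem 1

The next lemma is the approximate radial isotropic position of Barthe [3] and Forster [9]. We include a proof for completeness.

**Lemma 2.** *Let the design be balanced, $n=T/d$ and $\eta>0$. There are a positive definite matrix $B$ and numbers $c_t>0$ such that the vectors $\mathbf u_t=c_tB\mathbf x_t$ satisfy $\sum_t\mathbf u_t\mathbf u_t^\top=I_d$ and $|\mathbf u_t|^2\le(1+\eta)/n$.*

*Proof:* For $\mathbf s\in\mathbb R^T$ put $A(\mathbf s)=\sum_te^{s_t}\mathbf x_t\mathbf x_t^\top$ and $f(\mathbf s)=\log\det A(\mathbf s)-\frac1n\sum_ts_t$. Sort the rounds by decreasing $s_t$ and select a basis $\mathcal B$ greedily. By balance, $\mathcal B$ contains at least $k/n$ of the first $k$ rounds, with equality at $k=T$. Summation by parts gives $\sum_{t\in\mathcal B}s_t\ge\frac1n\sum_ts_t$. The Cauchy–Binet formula then shows that $f$ is bounded below.

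Consequently, at minimizers of $f(\mathbf s)+\gamma|\mathbf s|^2$, the gradient of $f$ tends to zero as $\gamma\downarrow0$. For $\mathbf u_t=e^{s_t/2}A(\mathbf s)^{-1/2}\mathbf x_t$ we have $\partial f/\partial s_t=|\mathbf u_t|^2-1/n$, and the lemma follows. ■

*Balanced designs.* Take $\mathbf u_t$ from Lemma 2 with $\eta\le1$, and take $\psi$ from (9). Consider the zonotope

$$\mathcal Z=\Big\{\sum_t\alpha_t\mathbf u_t:\ \psi(0)\le\alpha_t\le\psi(1)\Big\}.$$

We claim that $\Psi(\mathcal H)$ contains its interior. Write $\mathbf w=B\boldsymbol\omega$, so that $p_t=F_t(\langle\mathbf u_t,\boldsymbol\omega\rangle/c_t)$. The limits of the links imply

$$\langle\Psi(\mathbf p),\boldsymbol\omega\rangle=\max_{\mathbf z'\in\mathcal Z}\langle\mathbf z',\boldsymbol\omega\rangle+o(|\boldsymbol\omega|)\qquad\text{as }|\boldsymbol\omega|\to\infty. \tag{22}$$

For an interior point $\mathbf z$, the continuous field $\boldsymbol\omega\mapsto\Psi(\mathbf p)-\mathbf z$ thus points strictly outward on a large sphere. By Brouwer's theorem it has a zero, which proves the claim.

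We bound the volume of $\mathcal Z$ by a special case of Ball's inequality [2]. Let $U$ range over the $d\times d$ matrices formed from $d$ of the $\mathbf u_t$. Cauchy–Binet gives $\sum_U(\det U)^2=1$, and Hadamard's inequality gives $|\det U|\le((1+\eta)/n)^{d/2}$. Therefore

$$\operatorname{vol}\mathcal Z=(\psi(1)-\psi(0))^d\sum_U|\det U|\ge\big(\pi e^{-C\varepsilon}\big)^d\Big(\frac n{1+\eta}\Big)^{d/2}.$$

Apply Theorem 2 and let $\eta\to0$. This proves (5) and (6) for balanced designs, uniformly over the links.

**Remark 1.** The argument uses only continuity and (22). For balanced designs, Theorem 1 therefore also holds for the nonlinear models $p_t=F_t(\langle\mathbf x_t,\mathbf w\rangle+\phi_t(\mathbf w))$, where the $\phi_t$ are any continuous functions with $\phi_t(\mathbf w)=o(|\mathbf w|)$.

*General designs.* We use the principal partition, a standard device in matroid theory. Start with $L_0=\{0\}$. Choose a subspace $L_i\supsetneq L_{i-1}$ that maximizes

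$$n_i=\frac{|\{t:\mathbf x_t\in L_i\setminus L_{i-1}\}|}{d_i},\qquad d_i=\dim L_i-\dim L_{i-1},$$

and continue until $\mathbb R^d$ is reached. Call the rounds in the numerator *block $i$*. By maximality, the $n_i$ are nonincreasing, and the projection of block $i$ onto $E_i=L_i\cap L_{i-1}^\perp$ is balanced.

A subspace $L$ contains at most $\sum_in_ij_i$ features, where $j_i=\dim(L\cap L_i)-\dim(L\cap L_{i-1})$. Here $j_i\le d_i$ and $\sum_ij_i=\dim L$, and the bound is attained when $L$ is a member of the chain. Hence the profile consists of the numbers $n_i$, each repeated $d_i$ times.

Write $\mathbf w=\sum_i\mathbf w_i$ with $\mathbf w_i\in E_i$. Block $i$ does not depend on later components. When the earlier components are fixed, it is a balanced model (3) in $\mathbf w_i$ with shifted links. Shifted links are again links, so the balanced bounds apply to block $i$ for all values of the earlier components.

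For (5), fix a label sequence and choose $\mathbf w_1,\mathbf w_2,\dots$ in turn, each nearly maximizing the likelihood of its own block. Sum over the labels, starting from the last block. The Shtarkov sum is then at least the product of the lower bounds for the Shtarkov sums of the blocks.

For (6), draw $\mathbf w_i$ from a nearly capacity-achieving finite prior for block $i$, given the earlier components. If $Y^{(i)}$ denotes the labels of block $i$, the chain rule gives

$$I(\mathbf w;Y^T)\ge\sum_iI\big(\mathbf w_i;Y^{(i)}\mid\mathbf w_1,\dots,\mathbf w_{i-1}\big).$$

In both cases the bounds for the blocks add up to the stated bound. ■

### C. Proof of Theorem 3

Replacing $(\mathbf x_t,F_t(s),y_t)$ by $(-\mathbf x_t,1-F_t(-s),1-y_t)$ preserves the regret. We may thus assume that the determinants are positive. By multilinearity, any $d$ vectors chosen from the convex hulls of the respective groups are independent. So for each $\mathbf w\ne0$ there is a group on which all $\langle\mathbf x_t,\mathbf w\rangle$ have the same strict sign. By compactness, this holds with a margin proportional to $|\mathbf w|$.

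Fix real numbers $0<k_j<|G_j|$, and compare the maps with coordinates

$$\sum_{t\in G_j}F_t(\langle\mathbf x_t,\mathbf w\rangle)-k_j\qquad\text{and}\qquad\sum_{t\in G_j}\langle\mathbf x_t,\mathbf w\rangle.$$

At each point of a large sphere they have a coordinate with a common strict sign. They therefore have the same topological degree. The second map is linear and invertible, so the first has a zero. Taking limits, for all integers $0\le k_j\le|G_j|$ the closure of the class contains a vector $\mathbf p^{\mathbf k}$ with group sums $k_j$.

Hoeffding [13] proved that, among sums of $n$ independent Bernoulli variables with integer mean $k$, the binomial gives the value $k$ the smallest probability. In the Shtarkov sum, use $\mathbf p^{\mathbf k}$ for all label sequences with group counts $\mathbf k$. Their contribution is at least the product of the corresponding terms of (4). Summing over $\mathbf k$ gives $\prod_jS_{|G_j|}$. ■

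### D. Proof of Theorem 4

*Upper bound.* Let $\beta_t$ be independent with distribution functions $F_t$. The labels $\mathbf 1\{\langle\mathbf x_t,\mathbf w\rangle\ge\beta_t\}$ follow model (3). Hence the Shtarkov sum is at most the expected number of label sequences obtained in this way as $\mathbf w$ varies. By Pajor's lemma [16], a family of binary sequences has at most as many members as it has shattered sets of coordinates.

A dependent set is not shattered. Indeed, if $\sum_t\lambda_t\mathbf x_t=0$ with $\lambda\ne0$, then $\sum_t\lambda_t(\langle\mathbf x_t,\mathbf w\rangle-\beta_t)$ is constant in $\mathbf w$. The labels $\mathbf 1\{\lambda_t>0\}$ and $\mathbf 1\{\lambda_t<0\}$ would make it nonnegative and nonpositive, one of them strictly. Thus $r^*\le\log\mathcal I(\mathbf x^T)$, and rescaling the features does not change $\mathcal I$.

Now give each round of block $i$ the weight $1/n_i$. An independent set has at most $\dim L_i$ members in $L_i$, so the product of its weights is at least $\prod_jT_j^{-1}$. These products, summed over all sets of rounds, give $\prod_i(1+1/n_i)^{n_id_i}\le e^d$. Hence $\mathcal I(\mathbf x^T)\le e^d\prod_jT_j$.

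*Lower bound.* Let $E$ be $\mathbb R^d$ or an intersection of some of the hyperplanes $\mathbf x_t^\perp$. Let $\sigma_k(E)$ be the Shtarkov sum of the first $k$ rescaled rounds with weights restricted to $E$. Let $\mathcal I_k(E)$ count the subsets of these rounds that are independent as functionals on $E$. Both equal 1 for $k=0$, and neither changes in round $k$ if $\mathbf x_k\perp E$. Otherwise

$$\mathcal I_k(E)=\mathcal I_{k-1}(E)+\mathcal I_{k-1}(E\cap\mathbf x_k^\perp).$$

In the latter case, let $g(\mathbf w)$ be the likelihood of fixed labels $y^{k-1}$. As $c_k\to\infty$, their two extensions contribute in the limit at least the suprema of $g$ over the two open halves of $E$ cut by $\mathbf x_k^\perp$. By continuity, the larger of these is $\sup_Eg$, and the smaller is at least $\sup_{E\cap\mathbf x_k^\perp}g$. Thus

$$\liminf_{c_k\to\infty}\sigma_k(E)\ge\sigma_{k-1}(E)+\sigma_{k-1}(E\cap\mathbf x_k^\perp).$$

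There are finitely many $E$. Choosing $c_1,c_2,\dots$ successively large therefore brings $\sigma_T(\mathbb R^d)$ arbitrarily close to $\mathcal I(\mathbf x^T)$. Finally, $\mathcal I(\mathbf x^T)\le\sum_{k\le d}\binom Tk$, with equality in general position. ■

### E. Proof of Theorem 5

The block reduction of Section IV-B applies unchanged if we allow fixed offsets in the softmax scores. So assume that the design is balanced, and take $\mathbf u_t$ from Lemma 2.

Put $k=m-1$. Identify label distributions isometrically with a centered regular simplex $\mathcal S\subset\mathbb R^k$, and labels with its vertices. Its volume is $\sqrt m/k!\ge(e/m)^k$. For label distributions $\mathbf p_t\in\mathcal S$, put $\mathbf z=\sum_t\mathbf u_t\otimes\mathbf p_t$. The softmax concentrates on the largest scores as the weights grow, so the analogue of (22) holds. Hence $\mathbf z$ takes every value in the interior of $\mathcal Z=\sum_t\mathbf u_t\otimes\mathcal S$.

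Barthe's reverse Brascamp–Lieb inequality [3] states the following. If orthogonal projections $\Pi_t$ and numbers $\gamma_t>0$ satisfy $\sum_t\gamma_t\Pi_t=I$, and $K_t$ is a convex body in the range of $\Pi_t$, then $\operatorname{vol}(\sum_t\gamma_tK_t)\ge\prod_t(\operatorname{vol}K_t)^{\gamma_t}$. With $\gamma_t=|\mathbf u_t|^2$ and $K_t=\gamma_t^{-1}\mathbf u_t\otimes\mathcal S$, it gives

$$\operatorname{vol}\mathcal Z\ge\Big(\frac n{1+\eta}\Big)^{dk/2}\Big(\frac em\Big)^{dk}.$$

Choose a prior that makes $\mathbf z$ uniform on $\mathcal Z$. The estimate $\sum_t\mathbf u_t\otimes Y_t$ has mean squared error at most $d(1-1/m)=dk/m$. The Gaussian entropy bound yields

$$I(\mathbf z;Y^T)\ge\log\operatorname{vol}\mathcal Z-\frac{dk}2\log\frac{2\pi e}m.$$

Letting $\eta\to0$ gives $\bar R\ge\frac{dk}2\log\frac{en}{2\pi m}$, as required. ■

## V. Conclusion and Further Extensions

We showed that the regret of the categorical model bounds that of binary regression on every feature sequence and for every continuous link, up to $O(\sum_jT_j^{-1/23})$, provided that the class sizes are given by the profile. The underlying volume bound needs no regularity of the class and is uniform in the dimension.

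Two questions remain open. First, we conjecture that $r^*(\mathbf x^T)\ge\sum_j\log S_{T_j}$ holds with no error term for every integer profile. We have proved such an exact comparison only under the separation condition of Theorem 3. Second, for more than two labels we do not know whether the categorical design also gives the best constant in Theorem 5.
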